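# SoftSweep: A Minimax Optimal Bandit Algorithm for Every Switching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose SoftSweep, an algorithm for the stochastic $K$-armed bandit in which the learner may change arms at most $S$ times in $T$ rounds. With it we determine the minimax regret of this problem up to universal constants. Write $S-1=q(K-1)+r$ with $0\le r\le K-2$, and put $k=K-r$ and $\alpha_q=1/(2-2^{-q})$. For all $T\ge K\ge2$ and $S\ge1$, the minimax regret is

$$\Theta\!\left(\frac{k^2}{K}\Big(\frac Tk\Big)^{\alpha_q}+K\Big(\frac TK\Big)^{\alpha_{q+1}}\right).$$

This rate was previously known only up to logarithmic factors, which we remove from both the upper and the lower bound. In particular, regret $O(\sqrt{KT})$ is attainable with $(K-1)\lceil\log_2\log_2(T/K)\rceil+1$ switches, and this number is optimal up to an additive $O(K)$. We also obtain the minimax rate when switches are priced rather than capped.

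## 1 Introduction

We study the stochastic multi-armed bandit under a hard limit on how often the learner may change arms. There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the learner plays an arm $a_t$ and observes an independent draw from its reward distribution. Arm $i$ has mean $\mu_i$, 1-sub-Gaussian noise, and gap $\Delta_i=\mu^*-\mu_i\le1$, where $\mu^*=\max_i\mu_i$. The expected regret is

$$\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

A *switch* is a round $t\ge2$ with $a_t\ne a_{t-1}$. Let $R^*(K,T,S)$ be the smallest worst-case expected regret among randomized policies that, on every instance, make at most $S$ switches almost surely.

Such limits arise when observing an outcome is cheap but changing the action is not, as with posted prices or the configuration of a marketplace.

### 1.1 Related Work

Without a budget, the minimax regret is $\Theta(\sqrt{KT})$. The lower bound is due to Auer et al. (2002), and MOSS (Audibert and Bubeck 2009) attains it. Switching costs were studied asymptotically by Agrawal, Hegde and Teneketzis (1988).

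For a fixed number of arms, Cesa-Bianchi, Dekel and Shamir (2013) obtained regret $O(\sqrt{T\log\log\log T})$ with $O(\log\log T)$ switches. Perchet et al. (2016) improved this to $O(\sqrt T)$ for two arms. For general $K$, the batched elimination policy BaSE (Gao et al. 2019) can be run with $O(K\log\log T)$ switches, and its bound exceeds $\sqrt{KT}$ by a factor $\log K\sqrt{\log(KT)}$.

The closest work is that of Simchi-Levi and Xu (2023), who formulated the problem for an arbitrary budget. Define

$$S-1=q(K-1)+r,\quad 0\le r\le K-2,\qquad k=K-r,\qquad \alpha_q=\frac1{2-2^{-q}},$$

$$\Phi=\frac{k^2}{K}\Big(\frac Tk\Big)^{\alpha_q}+K\Big(\frac TK\Big)^{\alpha_{q+1}}.$$

Their algorithm AdaLS has regret $\widetilde O(\Phi)$, and they proved a lower bound of $\widetilde\Omega(\Phi)$. The expression $\Phi$ is therefore theirs. Their results leave open whether the logarithms belong to the problem. To our knowledge, it was not even known whether $O(K\log\log T)$ switches allow regret $O(\sqrt{KT})$ when $K$ grows.

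In pure exploration, a near-best arm can be found in one pass without a $\log K$ overhead, by letting each arm challenge the current leader with increasing sample sizes (Assadi and Wang 2020; Falahatgar, Orlitsky and Pichapati 2020; Jin et al. 2021). Those results count samples in a single pass. We need to control gap-weighted samples over many passes.

Against an adversary, unit switching costs raise the regret to order $T^{2/3}$ up to logarithms (Dekel et al. 2014; Gan 2026).

### 1.2 Our Contributions

We prove that $R^*(K,T,S)=\Theta(\Phi)$ with constants independent of $K$, $T$ and $S$. The budget is respected exactly, which matters because one extra switch can change the exponent of $T$. Table 1 compares the upper bounds.

**Table 1: Worst-case regret and number of switches**

| Algorithm | Switches | Regret |
|---|---|---|
| SoftSweep | any $S\ge1$ | $O(\Phi)$ |
| AdaLS | any $S\ge1$ | $\widetilde O(\Phi)$ |
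| SoftSweep | $(K-1)\lceil\log_2\log_2(T/K)\rceil+1$ | $O(\sqrt{KT})$ |
| BaSE | $O(K\log\log T)$ | $O(\log K\sqrt{KT\log(KT)})$ |
| Perchet et al. ($K=2$) | $O(\log\log T)$ | $O(\sqrt T)$ |
| MOSS | unrestricted | $O(\sqrt{KT})$ |

We borrow four ideas.

- Sample sizes of the form $y_{j+1}=\rho\sqrt{y_j}$ come from Cesa-Bianchi et al. (2013) and Perchet et al. (2016).
- A random split of the arms, to make use of the remainder $r$, comes from Simchi-Levi and Xu (2023).
- Sampling an arm less as its estimated gap grows goes back to Abe and Long (1999).
- Escalating challenges come from the one-pass methods cited above.

The new element of the upper bound is a scanning rule whose normalized errors stay bounded however many arms and passes there are. The new element of the lower bound is to count the arms whose likelihood ratios have moved, instead of the arms that have been pulled often.

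Section 2 describes the algorithm and Section 3 states the results. Section 4 proves the theorems from five lemmas, and Section 5 concludes. The lemmas and corollaries are proved in the Appendix.

## 2 Algorithm: SoftSweep

**Algorithm 1: Scan$(G,n)$**

**Input:** a group of arms $G$, a real level $n\ge1$, and a benchmark $(M_H,n_H)$ for each group $H$ scanned earlier, possibly including $G$.

**Initialization:** $M:=-\infty$. Let $L$ be the least integer $L\ge0$ with $256^L\ge|G|$.

For each $i\in G$, in a fresh uniformly random order:

1. ***Sizing.*** Pull $i$ repeatedly, and let $\hat\mu_t$ be the mean of the first $t$ of these pulls. Stop when $t=\lfloor n\rfloor$, or when
$$\hat\mu_t+\frac{(n/t)^{3/4}}{\sqrt{n_H}}<M_H\quad\text{for some }H.$$
Set $\nu_i:=t$.
2. ***Challenge.*** For $\ell=0,\dots,L$, pull $i$ another $16^\ell\nu_i$ times. Let $Y_{i,\ell}$ be the mean of these pulls minus $2^{-\ell}/\sqrt{\nu_i}$. If $Y_{i,\ell}\le M$, go on to the next arm.
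3. ***Update.*** If $i$ passed all $L+1$ tests, make it the leader and set $M:=\min_\ell Y_{i,\ell}$.

**Output:** the leader and $M$. The benchmark of $G$ becomes $(M,n)$.

**2.1 Notations:** We fix an optimal arm $*$ and write $\tau=T/K$. For $\tau>2$, let $q^*=\lceil\log_2\log_2\tau\rceil$. A call of Scan$(G,n)$ is a *block*, written $(G,n)$. It makes $|G|$ *visits*, each a run of consecutive pulls of one arm. Given $\rho\ge1$, put

$$y_0=1,\qquad y_{j+1}=\rho\sqrt{y_j},\qquad\text{so that}\quad y_j=\rho^{2-2^{1-j}}.$$

The letter $C$ denotes a universal constant that may change from line to line.

**2.2 The algorithm:** Elimination algorithms lose logarithms in two places.

**(i)** *Permanent elimination.* An arm can be discarded for good only at high confidence. The sizing step instead shortens the visit. An arm lying $x/\sqrt{n_H}$ below a benchmark, with $x\ge1$, gets about $nx^{-4/3}$ pulls. Since $4/3>1$, its regret is summable over the passes. Since $4/3<2$, the damage done by an overestimated benchmark shrinks from one pass to the next.

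**(ii)** *Union bound over arms.* In the challenge step, only an arm that keeps beating the leader is sampled heavily. The penalty $2^{-\ell}/\sqrt{\nu_i}$ decays more slowly than the noise, so late failures are rare. In a random order, few arms become leader.

SoftSweep runs a list of blocks, some of which are marked *final*. It then commits to the leader $\hat\imath$ of the final block with the largest $M$. It stops whenever round $T$ is reached. If $\tau\le2$, it simply plays one arm throughout. Otherwise the list is one of the following.

**Plan (a), for $q=0$.** Let $\rho=\tau^{2/3}$ and let $A$ be a uniformly random set of $S$ arms. The only block is $(A,y_1)$, and it is final.

**Plan (b), for $q\ge q^*$, or for $q\ge1$ and $r\le3$.** Let $J=\min\{q,q^*\}$ and $\rho=\tau^{\alpha_J}$. Fix two arms $c_0,c_1$, with indices read modulo 2. Let $A$ consist of the other arms, and skip its blocks if it is empty. Run $(\{c_0\},y_1)$, and then for $j=1,\dots,J$ run

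$$(A,y_j),\quad(\{c_j\},y_{\min\{j+1,J\}}).$$

The last block of each group is final. All final blocks have level $y_J$.

**Plan (c), for $1\le q<q^*$ and $r\ge4$.** Let $\rho=\Phi/K$ and $\bar\rho=\Phi K/k^2\ge\rho$, and put

$$z_0=1,\qquad z_j=\min\{\bar\rho\sqrt{z_{j-1}},\,y_{j+1}\}.$$

By induction, $y_j\le z_j\le y_{j+1}$. Split the arms uniformly at random into a group $A$ of size $r-3$, a group $B$ of size $k$, and three arms $c_0,c_1,c_2$, with indices read modulo 3. In period $j=1,\dots,q$, run

$$(\{c_j\},y_j),\quad(A,y_j),\quad(\{c_{j-1}\},z_j),\quad(B,z_j).$$

Let $b$ be the leader of the last scan of $B$. In period $q+1$, scan $\{c_{q+1}\}$, $A$, $\{c_q\}$, $\{c_{q-1}\}$ and $\{b\}$, in this order, at level $y_{q+1}$. These five blocks are final.

Including the commitment, the three plans make $S+1$, $J(K-1)+2$ and $q(K-1)+r+2$ visits, respectively. Each number is at most $S+1$, so the budget is never exceeded. In every plan the levels are nondecreasing, and each block reads at most five benchmarks.

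## 3 Main Results

**Theorem 1 (*Upper Bound*).** *For all $T\ge K\ge2$ and $S\ge1$, SoftSweep makes at most $S$ switches and satisfies $\mathbb E[R_T]\le C\Phi$ on every instance.*

*Proof outline.* We first bound the fourth moments of the normalized estimation errors, uniformly over all blocks (Lemma 1). We then bound the regret of a block in terms of the level at which the optimal arm was last scanned (Lemma 2). For a fixed gap, these bounds decay geometrically on both sides of one critical pass, so summing them costs only a constant (Lemma 3). Finally we check that each plan keeps the optimal arm's benchmark recent enough. ∎

**Theorem 2 (*Lower Bound*).** *For all $T\ge K\ge2$ and $S\ge1$, every policy with at most $S$ switches has $\mathbb E[R_T]\ge2^{-23}\Phi$ on some Bernoulli instance.*

*Proof outline.* Suppose all arms are identical. Low regret forces the policy to resolve almost every arm at a given accuracy by a certain time. By then it can have resolved almost none at the next accuracy (Lemma 4). This forces $q+1$ nearly complete passes (Lemma 5), which exhaust the budget. ∎

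*Discussion:* The theorems give $R^*(K,T,S)=\Theta(\Phi)$, both for sub-Gaussian rewards and for rewards in $[0,1]$. For example, $S=K$ gives $\Theta(K^{1/3}T^{2/3})$ and $S=2K-1$ gives $\Theta(K^{3/7}T^{4/7})$. With one switch fewer, $S=2K-2$, the rate is $\Theta(T^{2/3}/K+K^{3/7}T^{4/7})$.

**Corollary 1 (*Switches Needed for Regret $\sqrt{KT}$*).** *Let $T\ge4K$. With $S=(K-1)\lceil\log_2\log_2(T/K)\rceil+1$, SoftSweep has regret at most $C\sqrt{KT}$. Conversely, for $\beta\ge1$, worst-case regret at most $\beta\sqrt{KT}$ requires*

$$S\ge(K-1)\big(\log_2\log_2(T/K)-\log_2\log_2(2^{23}\beta)-3\big).$$

**Corollary 2 (*Priced Switches*).** *Suppose there is no budget, but each switch adds $\lambda\ge0$ to the regret. The minimax value is*

$$\Theta\Big(K\min_{j\in\{0,1,2,\dots\}}\big\{(T/K)^{\alpha_j}+\lambda j\big\}\Big).$$

*Discussion:* The last few passes improve the regret by only polylogarithmic factors. Bounds that hide logarithms therefore cannot locate the threshold in Corollary 1 to within $O(K)$ switches.

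## 4 Proofs

We begin with five lemmas. The first three concern SoftSweep and are conditional on its initial choice of groups.

For the analysis, let every block run to completion, even beyond round $T$. At the start of a block, draw independent reward streams for the sizing step and for each challenge test of each arm. Then $\nu_i$, every $Y_{i,\ell}$, and the *score*

$$X_i=\min_{0\le\ell\le L}Y_{i,\ell}$$

are defined for all $i\in G$. They do not depend on the order used in that block. The block returns $M=\max_{i\in G}X_i$ and a leader attaining this maximum.

**Lemma 1.** *For every block $(G,n)$ there are nonnegative random variables $V_i^+,V_i^-$, $i\in G$, determined by the past and the block's streams, such that*

$$\tfrac12\sqrt n\,\Delta_i-V_i^+\le\sqrt n\,(\mu^*-X_i)\le\tfrac32\sqrt n\,\Delta_i+V_i^-,\tag{1}$$

$$\mathbb E\sum_{i\in G}(V_i^+)^4\le C,\qquad\mathbb E(V_i^-)^4\le C\quad\text{for each }i\in G.$$

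Suppose $i$ and $i'$ are scored at the same level $n$, in one block or in two. Then (1) gives

$$X_i\ge X_{i'}\ \Longrightarrow\ \Delta_i\le3\Delta_{i'}+\frac{2(V_i^++V_{i'}^-)}{\sqrt n}.\tag{2}$$

For a given block, let $n_*$ be the level of the latest earlier scan of the group containing $*$. If there is none, let $n_*=1$. Put $h(x)=\min\{x,x^{-1/3}\}$, with $h(0)=0$.

**Lemma 2.** *For each fixed group $G$ there is a probability measure $\pi_G$ on $[0,1]$, depending only on the gaps in $G$, with the following property. For any block $(G,n)$ and any $1\le m\le n_*$, the expected regret of the block is at most*

$$C|G|\Big(\sqrt n+\frac n{\sqrt m}\int h(x\sqrt m)\,\pi_G(dx)\Big).$$

*For the data-dependent group $\{b\}$, it is at most $Cn/\sqrt m$.*

**Lemma 3.** *Consider a set of blocks on one fixed group $G$, and let $\theta\ge1$. Suppose each block $(G,n)$ is assigned a number $m$ with $1\le m\le n_*$ and $n\le\theta\sqrt m$. Suppose also that every interval $[x,2x)$ contains at most five of these numbers. Then the total expected regret of the blocks is at most $C|G|\theta$.*

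The next two lemmas apply to any policy, with or without a budget. Let $R$ be its worst-case regret over Bernoulli instances. Under $\mathbb P_0$, all arms are Bernoulli$(1/2)$. For $0<\varepsilon\le1/4$, let $\mathbb P_i^\pm$ change the mean of arm $i$ to $1/2\pm\varepsilon$. Let $\zeta_i^\pm(t)$ be the likelihood ratio of $\mathbb P_i^\pm$ to $\mathbb P_0$ after $t$ rounds.

Call arm $i$ *$\varepsilon$-resolved at time $t$* if $\zeta_i^+$ or $\zeta_i^-$ has been at most $1/2$ at some time up to $t$. An arm can become resolved only in a round in which it is played. Define:

- $N_\varepsilon(t)$, the number of arms that are $\varepsilon$-resolved at time $t$;
- $F_\varepsilon(s)$, the number of arms other than $a_s$ that are not $\varepsilon$-resolved at time $s-1$.

**Lemma 4.** *For $t\le T$,*

$$\mathbb E_0N_\varepsilon(t)\le32\varepsilon^2t,\qquad\mathbb E_0\sum_{s=1}^TF_\varepsilon(s)\le\frac{2KR}\varepsilon,\qquad R\ge\frac{\sqrt{KT}}{100}.$$

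**Lemma 5.** *Let $q\ge0$ and $2\le k\le K$ be any integers, and suppose that*

$$R<2^{-22}\,\frac{k^2}K\Big(\frac Tk\Big)^{\alpha_q}.\tag{3}$$

*Then there are deterministic times $0=t_0\le\dots\le t_{q+1}\le T/2$ and accuracies $\varepsilon_1,\dots,\varepsilon_{q+1}\in(0,1/4]$, with $\varepsilon_{q+1}T\ge2^{-12}k(T/k)^{\alpha_q}$, for which the following event has $\mathbb P_0$-probability at least $1/2$. There are integers $e_j\ge0$ with $\sum_{j=1}^{q+1}e_j<k/4$ such that, for every $j$,*

- *at least $K-e_j$ distinct arms are played in the window $(t_{j-1},t_j]$, and*
- *$N_{\varepsilon_j}(t_{j-1})\le e_j$.*

### Proof of Theorem 1

The budget was checked in Section 2.2. If $\tau\le2$, the regret is at most $T\le2K\le2\Phi$, so let $\tau>2$.

The regret is at most that of all the blocks plus $T\Delta_{\hat\imath}$. Blocks on the group $\{*\}$ have no regret, and we ignore them when summing.

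Every plan has $\rho\ge\sqrt\tau$. Since $\tau^{2^{-q^*}}>\sqrt2$,

$$y_{j+1}/y_j=\rho^{2^{-j}}>2^{1/4}\qquad(0\le j\le q^*).$$

Together with $y_j\le z_j\le y_{j+1}$, this gives the spacing condition of Lemma 3 for each of the sequences $(y_j)$ and $(z_j)$.

There are at most five final blocks, and they share one level $n$. Let $i'$ be an arm scanned in one of them, either a fixed arm or $b$. Then $X_{\hat\imath}\ge X_{i'}$, so (2) and Lemma 1 give

$$\mathbb E\Delta_{\hat\imath}\le3\,\mathbb E\Delta_{i'}+C/\sqrt n.\tag{4}$$

**Case (a).** Lemma 3 with $m=1$ and $\theta=\rho$ bounds the regret of the block by $CK\tau^{2/3}$. If $*\in A$, then (4) bounds the regret of the commitment by $CT/\sqrt\rho=CK\tau^{2/3}$. The event $*\notin A$ has probability $(k-1)/K$ and costs at most $T$. The total is at most $CK\tau^{2/3}+kT/K\le C\Phi$.

**Case (b).** We claim that every block of level $y_j$ has $n_*\ge y_{j-1}$. This is trivial for $j=1$.

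- When $(A,y_j)$ starts with $j\ge2$, the groups $A$, $\{c_{j-1}\}$ and $\{c_{j-2}\}$ were last scanned at levels $y_{j-1}$, $y_j$ and $y_{j-1}$.
- When the block on $\{c_j\}$ that follows $(A,y_j)$ starts, the other groups were last scanned at level $y_j$.

This proves the claim. Applying Lemma 3 to each group with $m=y_{j-1}$ and $\theta=\rho$ bounds the regret of all blocks by $CK\rho$.

Since $y_{J+1}=\tau$, inequality (4) bounds the regret of the commitment by $CT/\sqrt{y_J}=CK\rho$. The total is thus at most $CK\tau^{\alpha_J}$.

If $J=q^*$, then $\alpha_J-\frac12\le2^{-J-1}$ gives $K\tau^{\alpha_J}\le K\sqrt{2\tau}\le\sqrt2\,\Phi$. Otherwise $J=q$ and $k\ge\max\{2,K-3\}\ge2K/5$. The first term of $\Phi$ is then at least $\frac4{25}K\tau^{\alpha_q}$.

**Case (c).** Call the blocks listed with levels $y_j$ the *$y$-blocks*, and the others the *$z$-blocks*.

Every $y$-block of period $j$ has $n_*\ge y_{j-1}$. This is trivial for $j=1$. For $j\ge2$, period $j-1$ scans every arm except $c_j$ at level at least $y_{j-1}$, and $c_j$ is scanned first in period $j$. By Lemma 3, and Lemma 2 for $\{b\}$, the $y$-blocks cost at most $CK\rho=C\Phi$.

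The definition of $\Phi$ gives $y_{q+2}\ge\tau$ and $\bar\rho^{\,2-2^{-q}}\ge T/k$. Since $\bar\rho\sqrt{y_j}\ge y_{j+1}$, induction gives $z_j\ge\min\{\bar\rho^{\,2-2^{1-j}},y_{j+1}\}$. Hence

$$\frac T{\sqrt{y_{q+1}}}=\frac{T\rho}{y_{q+2}}\le\Phi,\qquad\frac T{\sqrt{z_q}}\le\max\{k\bar\rho,\Phi\}=\frac{K\Phi}k.\tag{5}$$

**Case (c1) ($*\in A$).** The $z$-blocks of period $j$ have $n_*=y_j$ and $z_j\le\rho\sqrt{y_j}$. By Lemma 3 they cost at most $C(k+3)\rho\le C\Phi$. By (4) and (5), the commitment costs at most $C\Phi$.

**Case (c2) ($*\notin A$).** The $z$-blocks of period $j$ have $n_*\ge z_{j-1}$. This is trivial for $j=1$. For $j\ge2$:

- $B$ and $c_{j-2}$ were scanned at level $z_{j-1}$ in period $j-1$;
- $c_j$ has just been scanned at level $y_j\ge z_{j-1}$;
- $c_{j-1}$ is scanned at level $z_j$ before $B$.

Since $z_j\le\bar\rho\sqrt{z_{j-1}}$, Lemma 3 bounds the cost of the $z$-blocks by $C(k+3)\bar\rho\le CK\Phi/k$.

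If $*\in\{c_0,c_1,c_2\}$, then $*$ lies in a final block and the commitment costs at most $C\Phi$. If $*\in B$, apply (2) to the last scan of $B$ to get $\mathbb E\Delta_b\le C/\sqrt{z_q}$. Then (4) with $i'=b$, together with (5), bounds the cost of the commitment by $CK\Phi/k$.

Case (c2) has probability $(k+3)/K\le5k/(2K)$. Averaging over the random split gives $\mathbb E[R_T]\le C\Phi$. ∎

### Proof of Theorem 2

Let $q$ and $k$ correspond to the budget, so that

$$S=(q+1)(K-1)-(k-2).$$

Assume (3). On the event of Lemma 5, the policy makes at least $(q+1)(K-1)-\sum_je_j$ switches inside the windows.

**Case (a) ($k\ge3$).** Here $\sum_je_j<k/4\le k-2$. The policy therefore exceeds its budget with positive probability, a contradiction.

**Case (b) ($k=2$).** Here every $e_j$ is zero on the event, so the windows use the entire budget. The last window contains exactly $K-1$ switches and plays all $K$ arms. The $S$-th switch therefore enters an arm not played earlier in that window. Put $\varepsilon=\varepsilon_{q+1}$. Since $N_\varepsilon(t_q)=0$, this arm is not $\varepsilon$-resolved when it is entered.

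For $s\le T/2$, let $E_{i,s}$ be the event that the $S$-th switch occurs in round $s$, that $a_s=i$, and that $i$ is not $\varepsilon$-resolved at time $s-1$. These events are disjoint, and their total $\mathbb P_0$-probability is at least $1/2$.

Each $E_{i,s}$ is determined by the first $s-1$ rewards and the policy's randomness, and $\zeta_i^-(s-1)>1/2$ on it. Hence $\mathbb P_i^-(E_{i,s})\ge\frac12\mathbb P_0(E_{i,s})$. On $E_{i,s}$ the policy must play $i$ until the end, which costs at least $\varepsilon T/2$ under $\mathbb P_i^-$. Summing over $i$ and $s$,

$$KR\ge\frac{\varepsilon T}8\ge2^{-16}k^2(T/k)^{\alpha_q}.$$

This contradicts (3).

Thus $R$ is at least $2^{-22}$ times the first term of $\Phi$. The policy also respects the larger budget $(q+1)(K-1)+1$, whose parameters are $q+1$ and $k=K$. The same bound then gives $R\ge2^{-22}K\tau^{\alpha_{q+1}}$. Averaging the two bounds proves the theorem. ∎

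## 5 Conclusion and Future Works

The minimax regret of stochastic bandits with a switching budget is of order $\Phi$ for every number of arms, horizon and budget, with no logarithmic factor. Our constants are not optimized, and we make no claim about empirical performance. Two questions are left open. One is to obtain equally sharp rates when the cost of a switch depends on the pair of arms. The other is whether an unknown noise level can be adapted to without extra switches.

## 6 Appendix

### 6.1 Proof of Lemma 1

**Noise in the sizing step.** For arm $i$, define

$$Z_i=\max_{1\le t\le n}\sqrt n\,|\hat\mu_t-\mu_i|\,(t/n)^{5/8}.$$

Write $\Sigma_t=t(\hat\mu_t-\mu_i)$. For $n2^{-p-1}<t\le n2^{-p}$, the quantity being maximized is at most $2^{3(p+1)/8}|\Sigma_t|/\sqrt n$. By Doob's inequality and sub-Gaussianity, $\max_{t\le n2^{-p}}|\Sigma_t|$ has $L^{16}$ norm at most $C\sqrt{n2^{-p}}$. Summing the resulting bounds $C2^{-p/8}$ over $p\ge0$ gives $\mathbb EZ_i^{16}\le C$, conditionally on the past.

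**A lower bound on $\nu_i$.** Put $w=n/\nu_i$, $D_i=\sqrt n\,\Delta_i$ and

$$W=\max_H\sqrt{n_H}\,(M_H-\mu^*)_+,$$

with $W=0$ if there is no benchmark. If $\nu_i=\lfloor n\rfloor$, then $w\le2$. Otherwise some benchmark $H$ stopped the sizing step. Since $n_H\le n$,

$$w^{3/4}<\sqrt{n_H}\,(M_H-\hat\mu_{\nu_i})\le W+D_i+Z_iw^{5/8}.$$

One of the three terms on the right is at least $w^{3/4}/3$. In all cases, therefore,

$$\sqrt w\le(3D_i)^{2/3}+\Gamma_i,\qquad\Gamma_i=\sqrt2+(3W)^{2/3}+(3Z_i)^4.$$

**Error of the score.** We can write

$$Y_{i,\ell}=\mu_i+\frac{4^{-\ell}\xi_{i,\ell}-2^{-\ell}}{\sqrt{\nu_i}}.\tag{6}$$

Given the past and the sizing stream, the $\xi_{i,\ell}$ are independent, centered and 1-sub-Gaussian. Put

$$\eta_i^+=4^{-L}|\xi_{i,L}|,\qquad\eta_i^-=1+\sum_{\ell=0}^L4^{-\ell}|\xi_{i,\ell}|.$$

Then $-\sqrt w\,\eta_i^-\le\sqrt n\,(X_i-\mu_i)\le\sqrt w\,\eta_i^+$.

For all $\eta,D\ge0$ we have $\eta(3D)^{2/3}\le D/2+36\eta^3$. Indeed, if the left side exceeds $D/2$, then $(3D)^{2/3}<36\eta^2$. So (1) holds with

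$$V_i^\pm=\Gamma_i\eta_i^\pm+36(\eta_i^\pm)^3.$$

Since $256^{-L}\le1/|G|$, the fourth and twelfth conditional moments of $\eta_i^+$ are at most $C/|G|$. Those of $\eta_i^-$ are at most $C$. For a universal constant $C_1$, it follows that

$$\max\Big\{\mathbb E\sum_{i\in G}(V_i^+)^4,\ \mathbb E(V_i^-)^4\Big\}\le C_1\,\mathbb E(1+W)^{8/3}\le C_1(8+8\,\mathbb EW^4)^{2/3}.\tag{7}$$

**Induction over blocks.** Choose a universal $C_2$ with $C_1(8+40C_2)^{2/3}\le C_2$. Suppose the left side of (7) is at most $C_2$ for all earlier blocks.

By (1), each benchmark satisfies $\sqrt{n_H}(M_H-\mu^*)_+\le\max_iV_i^+$, where the variables belong to the block that produced it. There are at most five benchmarks, and the plan fixes which blocks produce them. Hence $\mathbb EW^4\le5C_2$, and (7) gives the bound $C_2$ for the current block. ∎

### 6.2 Proof of Lemma 2

Let

$$\psi(x)=\frac n{\sqrt m}\,h(x\sqrt m)=nx\min\{1,(x\sqrt m)^{-4/3}\}.$$

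The ratio $\psi(x)/x$ is nonincreasing. Since $1\le m\le n$, we also have $\psi(x)\ge x$ on $[0,1]$.

If the group containing $*$ has a benchmark $(M_*,n_*)$, put $U=\sqrt{n_*}(\mu^*-M_*)_+$. Otherwise put $U=0$. The value $M_*$ is at least the score of $*$ in the block that produced it, so Lemma 1 gives $\mathbb EU^4\le C$.

**An upper bound on $\nu_i$.** We claim that

$$\Delta_i\nu_i\le\Lambda_i\,\psi(\Delta_i),\qquad\Lambda_i=2(1+Z_i+U)^{4/3}.\tag{8}$$

This is immediate if $\nu_i=1$. It is also immediate if $\Delta_i\sqrt m\le1$, because $\nu_i\le n$.

In the remaining case $m>1$, so the benchmark exists. It did not stop the sizing step at $t=\nu_i-1$, and therefore

$$\Delta_i\sqrt{n_*}\le Z_i(n/t)^{5/8}+(n/t)^{3/4}+U\le(1+Z_i+U)(n/t)^{3/4}.$$

Thus $t\le n(1+Z_i+U)^{4/3}(\Delta_i\sqrt m)^{-4/3}$. Since $\nu_i\le2t$, this proves (8).

A block on one arm makes $2\nu_i$ pulls. As $h\le1$ and $\mathbb E\Lambda_i\le C$, the statement about $\{b\}$ follows. From now on, $G$ is fixed.

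**Arms that do not become leader.** Such an arm fails some test $\ell$, after at most $3\cdot16^\ell\nu_i$ pulls in total. If $\ell\ge1$, it passed the previous test, so $Y_{i,\ell}<Y_{i,\ell-1}$. By (6), this means $4\xi_{i,\ell-1}-\xi_{i,\ell}>2^\ell$. Given the past and the sizing stream, that event has probability at most $e^{-4^\ell/34}$.

The series $\sum_\ell16^\ell e^{-4^\ell/34}$ converges. By (8), these arms contribute expected regret at most

$$C\sum_{i\in G}\psi(\Delta_i).\tag{9}$$

**Arms that become leader.** Such an arm receives at most $3\cdot16^L\nu_i\le48\sqrt{|G|}\,\nu_i$ pulls. Let $\delta_s$ be the smallest gap among the first $s$ arms in the order, and put $V^\pm=\max_iV_i^\pm$.

Suppose the $s$-th arm $i$ becomes leader. Its score is the largest among the first $s$ arms, so (2) gives

$$\delta_s\le\Delta_i\le3\delta_s+2(V^++V^-)/\sqrt n.$$

If $\Delta_i\le6\delta_s$, then (8) gives $\Delta_i\nu_i\le6\Lambda_i\psi(\delta_s)$. Otherwise $\Delta_i\le4(V^++V^-)/\sqrt n$, and so $\Delta_i\nu_i\le4\sqrt n\,(V^++V^-)$. In both cases,

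$$\Delta_i\nu_i\le Q\big(\psi(\delta_s)+\sqrt n\big),\qquad Q=6\max_j\Lambda_j+4V^++4V^-.$$

The variable $Q$ is independent of the order. Bounding the maxima of $Z_j^{4/3}$ and $V_j^\pm$ by their $\ell_4$ norms over $G$, and using $\mathbb EU^4\le C$, gives $\mathbb EQ\le C|G|^{1/4}$.

Now condition on the past, the streams, and the *set* of the first $s$ arms. This fixes $Q$ and $\delta_s$. The $s$-th arm becomes leader only if its score is the strict maximum of that set, which has probability at most $1/s$. These arms therefore contribute expected regret at most

$$C|G|^{3/4}\sum_{s=1}^{|G|}\frac{\mathbb E\psi(\delta_s)+\sqrt n}s.\tag{10}$$

Let $\pi_G$ be the equal mixture of two laws. The first is the law of the gap of a uniformly random arm of $G$. The second is the law of $\delta_s$ when $s$ is drawn with probability proportional to $1/s$. Both depend only on the gaps in $G$. Since $\sum_{s\le|G|}1/s\le C|G|^{1/4}$, adding (9) and (10) proves the lemma. ∎

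### 6.3 Proof of Lemma 3

Fix $x>0$, and group the assigned numbers $m$ by the integer $p$ with $2^p\le x^2m<2^{p+1}$. Each class has at most five members, so

$$\sum_mh(x\sqrt m)\le5\sum_{p<0}2^{(p+1)/2}+5\sum_{p\ge0}2^{-p/6}\le C.$$

The measure $\pi_G$ is the same for all the blocks, and $n/\sqrt m\le\theta$. The integral terms of Lemma 2 therefore sum to at most $C|G|\theta$.

Next, $m\le n\le\theta\sqrt m$ implies $m\le\theta^2$ and $\sqrt n\le\theta^{1/2}m^{1/4}$. The spacing condition gives $\sum_mm^{1/4}\le C\theta^{1/2}$. So the terms $\sqrt n$ also contribute at most $C|G|\theta$. ∎

### 6.4 Proof of Lemma 4

The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2\pm\varepsilon)$ is

$$\kappa=-\tfrac12\ln(1-4\varepsilon^2)\le\tfrac83\varepsilon^2.$$

Fix an arm $i$ and a sign. Let $\zeta$ be the likelihood ratio stopped at time $t$ or when it first drops to at most $1/2$, whichever comes first. Let $T_i(t)$ count the pulls of $i$ up to time $t$. Optional stopping gives $\mathbb E_0\zeta=1$ and $\mathbb E_0[-\ln\zeta]\le\kappa\,\mathbb E_0T_i(t)$.

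The function $x-1-\ln x$ is nonnegative, and it exceeds $1/6$ for $x\le1/2$. Hence

$$\mathbb P_0(\zeta\le1/2)\le6\kappa\,\mathbb E_0T_i(t)\le16\varepsilon^2\,\mathbb E_0T_i(t).$$

Summing over arms and signs proves the first inequality.

For the second, the regret under $\mathbb P_i^+$ gives

$$R\ge\varepsilon\sum_{s=1}^T\mathbb E_0\big[\zeta_i^+(s-1)\,\mathbf 1\{a_s\ne i\}\big].$$

Sum over $i$, and use $\zeta_i^+(s-1)>1/2$ for unresolved arms.

For the third, take $\varepsilon=\frac1{16}\sqrt{K/T}$. Then $\mathbb E_0F_\varepsilon(s)\ge K-1-K/8\ge3K/8$ for every $s$. The second inequality gives $R\ge\frac3{256}\sqrt{KT}$. ∎

### 6.5 Proof of Lemma 5

Let $\gamma=(T/(128k))^{\alpha_q}$. Since $\gamma\ge2^{-7}(T/k)^{\alpha_q}$, assumption (3) gives

$$KR<2^{-15}k^2\gamma.\tag{11}$$

We must have $\gamma^{2^{-q}}\ge64$. Otherwise $\gamma^2=\gamma^{1/\alpha_q}\gamma^{2^{-q}}<T/(2k)$, so $k^2\gamma/K\le\sqrt{KT}$, and (11) contradicts the last inequality of Lemma 4.

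**Parameters.** Put $x_0=1$ and $t_0=0$. For $j=1,\dots,q+1$, define

$$p_j=2^{j-q-1},\quad x_j=\frac{\gamma\sqrt{x_{j-1}}}{p_j^3},\quad t_j=\lfloor kx_j\rfloor,\quad\varepsilon_j=\frac{p_j}{64\sqrt{x_{j-1}}},\quad u_j=\frac{kp_j}{16}.$$

The ratios $g_j=x_j/x_{j-1}$ satisfy $g_1\ge\gamma$ and $64g_j=\sqrt{64g_{j-1}}$. Hence $64g_j\ge\gamma^{2^{1-j}}\ge64$ for $j\le q+1$, and $(x_j)$ is nondecreasing. In particular, $\varepsilon_j\le1/64$ and $t_j\ge kx_j/2$.

Unrolling the recursion and using $\sum_{i\ge0}i2^{-i}=2$ gives

$$x_{q+1}\le64\,\gamma^{2-2^{-q}}=T/(2k).$$

Thus $t_{q+1}\le T/2$, and

$$\varepsilon_{q+1}T\ge\frac{2kx_{q+1}}{64\sqrt{x_q}}=\frac{k\gamma}{32}\ge2^{-12}k(T/k)^{\alpha_q}.$$

**The event.** Markov's inequality, Lemma 4 and (11) give

$$\mathbb P_0\big(N_{\varepsilon_j}(t_{j-1})\ge u_j\big)\le\frac{32\varepsilon_j^2\,kx_{j-1}}{u_j}=\frac{p_j}8,$$

$$\mathbb P_0\big(F_{\varepsilon_j}(s)\ge u_j\text{ for all }s\le t_j\big)\le\frac{2KR}{\varepsilon_ju_jt_j}\le\frac{p_j}8.$$

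Since $\sum_jp_j<2$, with probability at least $1/2$ none of these events occurs. In that case, choose $s_j\le t_j$ with $F_{\varepsilon_j}(s_j)<u_j$, and put

$$e_j=F_{\varepsilon_j}(s_j)+N_{\varepsilon_j}(t_{j-1}).$$

Then $e_j<2u_j$, so $\sum_je_j<k/4$. Also $N_{\varepsilon_j}(t_{j-1})\le e_j$.

At time $s_j-1$, exactly $K-1-F_{\varepsilon_j}(s_j)$ arms other than $a_{s_j}$ are $\varepsilon_j$-resolved. At least $K-1-e_j$ of them were unresolved at time $t_{j-1}$. This number is positive, because $e_j<K/4$. Hence $s_j>t_{j-1}$, and each of these arms was played in the window $(t_{j-1},t_j]$. Together with $a_{s_j}$, they give at least $K-e_j$ distinct arms. ∎

### 6.6 Proof of Corollary 1

The stated budget has $q=q^*$ and $k=K$. Thus $\Phi\le2K\tau^{\alpha_{q^*}}\le2\sqrt{2KT}$, and Theorem 1 applies.

For the converse, let $S\ge1$. Since $\alpha_{q+1}-\frac12\ge2^{-q-3}$, Theorem 2 implies $\tau^{2^{-q-3}}\le2^{23}\beta$. Taking logarithms twice gives

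$$q\ge\log_2\log_2\tau-\log_2\log_2(2^{23}\beta)-3,$$

and $S\ge q(K-1)$. A policy with no switches also respects the budget 1, so the same inequality holds for it with $q=0$. ∎

### 6.7 Proof of Corollary 2

For the upper bound with $j=0$, play one arm throughout, at cost at most $T=K\tau^{\alpha_0}$. For $j\ge1$, run SoftSweep with budget $j(K-1)+1\le jK$. By Theorem 1, the cost is at most $CK\tau^{\alpha_j}+\lambda jK$.

For the lower bound, fix a policy and let $R$ be its worst-case Bernoulli regret without switching charges. Let $j$ be the least nonnegative integer with $R\ge2^{-22}K\tau^{\alpha_j}$. It exists by Lemma 4, because $\alpha_j\to1/2$.

If $j\ge1$, Lemma 5 applies with $q=j-1$ and $k=K$. With $\mathbb P_0$-probability at least $1/2$, the policy then makes at least $j(K-1)-K/4\ge jK/4$ switches. In every case, its worst-case cost is at least

$$\max\big\{2^{-22}K\tau^{\alpha_j},\ \lambda jK/8\big\}\ge2^{-23}K\big(\tau^{\alpha_j}+\lambda j\big).\qquad∎$$
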